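# On the Saturation Effect of Kernel Ridge Regression: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) saturates: once the regression function is smooth enough, further smoothness no longer improves its convergence rate. Li, Zhang and Lin proved the corresponding lower bound using operator concentration and empirical process theory. We derive their theorem from one resolvent identity, one second-moment computation and the Cauchy–Schwarz inequality. The proof does not need Hölder continuity of the kernel, gives explicit constants, and covers all regularization parameters on a single event.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\mu$ on $\mathcal X$. The aim of regression is to estimate $f^*(x)=\mathbb E[y\mid x]$ with small error in $L^2=L^2(\mathcal X,\mu)$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$ and a parameter $\lambda>0$, KRR returns

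$$
\hat f_\lambda=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2+\lambda\|f\|_{\mathcal H}^2 .
$$

When the kernel eigenvalues decay like $j^{-1/\beta}$ and $f^*$ has smoothness $\alpha\ge1$ relative to $\mathcal H$, the minimax rate is $n^{-\alpha/(\alpha+\beta)}$. The upper bounds for KRR stop improving at $\alpha=2$. Li, Zhang and Lin (2023a, Theorem 3.1) showed that the estimator itself is responsible: for each fixed nonzero $f^*$ with $\alpha\geq2$, no tuning gives a rate faster than $n^{-2/(2+\beta)}$. This paper gives a short proof of their theorem under weaker assumptions.

### 1.1 Related work

Saturation is classical in inverse problems (Engl et al., 1996), and Bauer et al. (2007) discuss it in statistical learning. The proof of Li et al. (2023a) approximates the full bias and variance by their population counterparts. It uses Bernstein inequalities for scalars, vectors and operators, covering numbers of the regularized kernel functions, and a monotonicity argument for small $\lambda$.

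Meunier et al. (2024) corrected and simplified that argument and extended it to vector-valued outputs. Theirs is the simplest earlier proof we know. It still bounds the variance by a covering argument, for which it assumes a Hölder kernel.

Finer results are available under further hypotheses. Li et al. (2023b; 2024) determine learning curves under conditions on the embedding index or the eigenfunctions. Lecué et al. (2025, Theorem 2) prove lower bounds for spectral methods under sub-Gaussian designs with independent coordinates.

Several of our ingredients are borrowed. The bias–variance decomposition and the case split at $\lambda=n^{-1/(2+\beta)}$ follow Li et al. (2023a). Bartlett et al. (2020) and Tsigler and Bartlett (2023) bound the variance from below by expanding it in population eigendirections and applying Cauchy–Schwarz in each, assuming independent coordinates. The same use of Cauchy–Schwarz underlies the Cramér–Rao inequality. Resolvent identities and second-moment bounds for the sample covariance operator are standard (e.g., Smale and Zhou, 2007). Our contribution is to show that these tools, applied to one eigenfunction at a time, already prove saturation.

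**Notation.** We write $X=(x_1,\dots,x_n)$ and $\epsilon_i=y_i-f^*(x_i)$. Norms and inner products without a subscript are those of $\mathcal H$. The sample semi-inner product is $\langle g,h\rangle_n=\frac1n\sum_i g(x_i)h(x_i)$, with seminorm $\|\cdot\|_n$. The conditional generalization error is

$$
\mathcal R(\lambda)=\mathbb E\bigl[\|\hat f_\lambda-f^*\|_{L^2}^2\bigm| X\bigr],
$$

where the expectation is taken with respect to $\prod_i\rho(dy_i\mid x_i)$.

## 2 Background on the saturation effect

### 2.1 Regression in an RKHS

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a continuous positive definite kernel with RKHS $\mathcal H$. Put $k_x=k(x,\cdot)$ and $\kappa^2=\sup_x k(x,x)$. The integral operator $Tg=\int g(x)k_x\,d\mu(x)$ is compact and positive on $L^2$. Denote its positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, with $L^2$-orthonormal eigenfunctions $e_j$. The usual decay condition is the following.

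**(A)** *There are $c_1,c_2>0$ and $\beta\in(0,1)$ such that $c_1j^{-1/\beta}\le\lambda_j\le c_2j^{-1/\beta}$ for all $j\ge1$.*

### 2.2 Smoothness and saturation

Smoothness is measured by the interpolation spaces

$$
[\mathcal H]^\alpha=\Bigl\{\sum_j a_j\lambda_j^{\alpha/2}e_j:\ (a_j)\in\ell^2\Bigr\}\subseteq L^2,
$$

which shrink as $\alpha$ grows. Suppose that (A) holds, that the noise satisfies a Bernstein moment condition, and that $\alpha\ge2$. The minimax rate over a ball of $[\mathcal H]^\alpha$ is then $n^{-\alpha/(\alpha+\beta)}$ (Blanchard and Mücke, 2018). KRR with $\lambda\asymp n^{-1/(2+\beta)}$ has squared error $O_{\mathbb P}(n^{-2/(2+\beta)})$ (Caponnetto and De Vito, 2007). The saturation theorem says that this second rate cannot be improved. Neither cited result is used in our proof.

## 3 Main results

We need only the lower half of (A), together with the noise assumption of Li et al. (2023a).

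**Assumption 1 (Eigenvalues).** There are $c_1>0$ and $\beta\in(0,1)$ such that $\lambda_j\ge c_1j^{-1/\beta}$ for all $j\geq1$.

**Assumption 2 (Noise).** $\mathbb E[(y-f^*(x))^2\mid x]\ge\bar\sigma^2>0$ for $\mu$-almost every $x$.

**Theorem 3.1 (Saturation effect).** *Let Assumptions 1 and 2 hold, and let $0\ne f^*\in[\mathcal H]^\alpha$ for some $\alpha\ge1$. There are constants $c,C>0$, independent of $n$, such that for every $n\ge(3/c_1)^{2+\beta}$,*

$$
\inf_{\lambda>0}\ \mathbb E\bigl[\|\hat f_\lambda-f^*\|_{L^2}^2\bigm| X\bigr]\ \ge\ c\,n^{-\frac{2}{2+\beta}}
$$

*with probability at least $1-Cn^{-\beta/(2+\beta)}$.*

**Remark 3.2.** For any $\delta>0$, the failure probability is below $\delta$ once $n$ is large. Hence $\mathcal R(\lambda(n))=\Omega_{\mathbb P}(n^{-2/(2+\beta)})$ for every sequence $\lambda(n)$, with $c$ independent of $\delta$ and of the sequence. This contains Theorem 3.1 of Li et al. (2023a), which also assumes a Hölder kernel, the upper half of (A), $\alpha\ge2$ and $\lambda(n)\to0$. Because the bound is uniform, $\lambda$ may also depend on $X$.

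### 3.1 Outline of the proof

The complete proof is in Appendices A–C. We study the error of KRR along each vector $\phi_j=\lambda_j^{1/2}e_j$, which has unit norm in $\mathcal H$. Each $\phi_j$ is an approximate eigenvector of the sample covariance operator $T_X$, with a defect at most $\Delta=O_{\mathbb P}(n^{-1/2})$. It follows that

$$
\lambda(T_X+\lambda)^{-1}\phi_j=\frac{\lambda}{\lambda_j+\lambda}\,\phi_j+r_j,\qquad \|r_j\|\le\frac{\Delta}{\lambda_j+\lambda}.
$$

The remainder is small whenever $\lambda_j\gg\Delta$, however small $\lambda$ is.

Let $t=n^{-1/(2+\beta)}$, which is much larger than $n^{-1/2}$. If $\lambda\ge t$, a single coordinate already has squared bias at least of order $t^2$. If $\lambda<t$, each coordinate with $\lambda_j\ge3t$ has variance at least of order $1/n$. The number of such coordinates is at least of order $t^{-\beta}$, and $t^{-\beta}/n=t^2$. All other contributions are nonnegative, so we never have to estimate them.

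## 4 Conclusion

The saturation lower bound for KRR comes from the bias in one eigendirection and the variance in the leading ones. Markov's inequality controls the random design well enough in these directions, so exponential concentration and covering numbers are unnecessary. Compactness and continuity serve only to make $k$ bounded and measurable and $\mathcal H$ separable. The proof therefore applies on any input space where these three properties hold.

## A Standard facts about the RKHS

Define $\phi_j=\lambda_j^{-1/2}\int e_j(x)k_x\,d\mu(x)\in\mathcal H$. Then $\phi_j=\lambda_j^{1/2}e_j$ almost everywhere, and the reproducing property gives $\langle g,\phi_j\rangle=\lambda_j^{-1/2}\langle g,e_j\rangle_{L^2}$ for $g\in\mathcal H$. Hence the $\phi_j$ are orthonormal in $\mathcal H$. The definition of $\phi_j$ and Bessel's inequality for $k_x$ give

$$
\mathbb E_{x\sim\mu}[\phi_j(x)k_x]=\lambda_j\phi_j,\qquad \sum_j\phi_j(x)^2\le\kappa^2. \tag{1}
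$$

Bessel's inequality in $L^2$ gives

$$
\|g\|_{L^2}^2\ge\sum_j\lambda_j\langle g,\phi_j\rangle^2\qquad(g\in\mathcal H). \tag{2}
$$

Since $0\neq f^*\in[\mathcal H]^1$, we have $f^*=\sum_jb_j\phi_j$ almost everywhere for some nonzero $(b_j)\in\ell^2$. We identify $f^*$ with this element of $\mathcal H$.

The sample covariance operator $T_Xg=\frac1n\sum_ig(x_i)k_{x_i}$ satisfies $\langle T_Xg,h\rangle=\langle g,h\rangle_n$. It is therefore self-adjoint and positive, and $\|(T_X+\lambda)^{-1}\|\le1/\lambda$. The normal equation of KRR is $(T_X+\lambda)\hat f_\lambda=\frac1n\sum_iy_ik_{x_i}$, or equivalently

$$
(T_X+\lambda)(\hat f_\lambda-f^*)=-\lambda f^*+\frac1n\sum_i\epsilon_ik_{x_i}. \tag{3}
$$

## B Proof of the main theorem

Set

$$
w_j=(T_X+\lambda)^{-1}\phi_j,\qquad \Delta=\sup_j\|T_X\phi_j-\lambda_j\phi_j\|.
$$

Note that $\Delta$ does not depend on $\lambda$. The two estimates we need for these quantities are proved in Appendix C.

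### B.1 Bias and variance of each coordinate

Taking the inner product of (3) with $w_j$ gives

$$
\langle\hat f_\lambda-f^*,\phi_j\rangle=-\langle f^*,\lambda w_j\rangle+\frac1n\sum_i\epsilon_iw_j(x_i).
$$

For $X$ outside a null set that does not depend on $\lambda$, the $\epsilon_i$ are conditionally independent and centered, with variances at least $\bar\sigma^2$. The conditional second moment of the right side, which may be infinite, is thus at least $\langle f^*,\lambda w_j\rangle^2+\bar\sigma^2\|w_j\|_n^2/n$. By (2),

$$
\mathcal R(\lambda)\ge\sum_j(B_j+V_j),\qquad B_j=\lambda_j\langle f^*,\lambda w_j\rangle^2,\qquad V_j=\frac{\bar\sigma^2}{n}\lambda_j\|w_j\|_n^2. \tag{4}
$$

### B.2 The bias term

Fix an index $m$ with $b_m\ne0$, and put $\theta=|b_m|/(2\|f^*\|)\in(0,\frac12]$.

**Proposition B.1.** *If $\Delta\le\theta\lambda$, then $B_m\ge\dfrac{\lambda_mb_m^2}{4}\Bigl(\dfrac{\lambda}{\lambda_m+\lambda}\Bigr)^2$.*

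*Proof.* By Lemma C.2,

$$
|\langle f^*,\lambda w_m\rangle|\ge\frac{\lambda|b_m|-\Delta\|f^*\|}{\lambda_m+\lambda}\ge\frac{|b_m|}{2}\cdot\frac{\lambda}{\lambda_m+\lambda}.\qquad\square
$$

### B.3 The variance term

**Proposition B.2.** *If $\max(\lambda,\Delta)\le\lambda_j/3$, then $V_j\ge\dfrac{3\bar\sigma^2}{16n}$.*

*Proof.* Since $T_Xw_j=\phi_j-\lambda w_j$, Lemma C.2 gives

$$
\langle w_j,\phi_j\rangle_n=1-\langle\lambda w_j,\phi_j\rangle\ge1-\frac{\lambda+\Delta}{\lambda_j+\lambda}=\frac{\lambda_j-\Delta}{\lambda_j+\lambda}\ge\frac12 .
$$

Also, $\|\phi_j\|_n^2=\langle T_X\phi_j,\phi_j\rangle\le\lambda_j+\Delta\le\frac43\lambda_j$. By Cauchy–Schwarz,

$$
\frac14\le\|w_j\|_n^2\,\|\phi_j\|_n^2\le\frac43\lambda_j\|w_j\|_n^2.\qquad\square
$$

### B.4 Proof of Theorem 3.1

Let $t=n^{-1/(2+\beta)}$. Then $t\le1$, and the condition on $n$ says that $3t\le c_1$. By Lemma C.1 and Markov's inequality,

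$$
\mathbb P(\Delta>\theta t)\le\frac{\kappa^4}{\theta^2nt^2}=\frac{\kappa^4}{\theta^2}\,n^{-\frac{\beta}{2+\beta}}.
$$

Work on the event $\Delta\le\theta t$, and let $\lambda>0$ be arbitrary.

**Case 1: $\lambda\ge t$.** Proposition B.1 applies. Since $\frac{\lambda}{\lambda_m+\lambda}\ge\frac{t}{\lambda_m+t}\ge\frac{t}{\lambda_m+1}$, inequality (4) gives

$$
\mathcal R(\lambda)\ge B_m\ge\frac{\lambda_mb_m^2}{4(\lambda_m+1)^2}\,t^2 .
$$

**Case 2: $\lambda<t$.** Put $J=(c_1/(3t))^\beta\ge1$. By Assumption 1, every index $j\le J$ has $\lambda_j\ge3t\geq3\max(\lambda,\Delta)$, so Proposition B.2 applies to it. There are $\lfloor J\rfloor\ge J/2$ such indices. Since $1/n=t^{2+\beta}$, inequality (4) gives

$$
\mathcal R(\lambda)\ge\frac J2\cdot\frac{3\bar\sigma^2}{16n}=\frac{3\bar\sigma^2}{32}\Bigl(\frac{c_1}{3}\Bigr)^{\beta}t^2 .
$$

As $t^2=n^{-2/(2+\beta)}$, the theorem holds with

$$
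c=\min\Bigl\{\frac{\lambda_mb_m^2}{4(\lambda_m+1)^2},\ \frac{3\bar\sigma^2}{32}\Bigl(\frac{c_1}{3}\Bigr)^{\beta}\Bigr\},\qquad C=\frac{\kappa^4}{\theta^2}.\qquad\square
$$

## C Two approximation lemmas

**Lemma C.1.** *We have $\mathbb E\Delta^2\le\kappa^4/n$.*

*Proof.* The vector $T_X\phi_j$ is the average of $n$ independent copies of $\phi_j(x)k_x$, whose mean is $\lambda_j\phi_j$ by (1). Bounding the supremum by a sum and using (1) again,

$$
\mathbb E\Delta^2\le\sum_j\mathbb E\|T_X\phi_j-\lambda_j\phi_j\|^2\le\frac1n\sum_j\mathbb E\bigl[\phi_j(x)^2k(x,x)\bigr]\le\frac{\kappa^4}{n}.\qquad\square
$$

**Lemma C.2.** *For every $X$, every $j$ and every $\lambda>0$,*

$$
\Bigl\|\lambda w_j-\frac{\lambda}{\lambda_j+\lambda}\phi_j\Bigr\|\le\frac{\Delta}{\lambda_j+\lambda}.
$$

*Proof.* The vector

$$
(\lambda_j+\lambda)w_j-\phi_j=(T_X+\lambda)^{-1}(\lambda_j\phi_j-T_X\phi_j)
$$

has norm at most $\Delta/\lambda$. Multiply by $\lambda/(\lambda_j+\lambda)$. $\square$
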